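# One Ratio Suffices: Optimal Early Exit with Recall via an Explicit Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-exit model with recall may halt its forward pass at any exit and return the best prediction seen so far. Yang, Zhang, Morgenstern and Xu showed that adaptive thresholding is online optimal for such models. They define the threshold by an implicit equation and analyze it through regularity properties of the value function.

We give a shorter proof by writing the threshold down. It is the smallest of finitely many ratios, and its existence, its optimality and its behavior at ties follow from two sign checks. The argument allows zero costs and arbitrary correlation.

We also prove their $O(n|V|^2)$ preprocessing bound, for $n$ exits and loss values in $V$, on the uniform-cost RAM. The machine model matters: with logarithmic-size words, the same bound would give a quadratic-time algorithm for triangle detection.

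## 1 Introduction

Early-exit (EE) models attach classifiers to the intermediate layers of a network, so that easy inputs need not pay for a full forward pass [TMK16]. At each exit, a policy weighs the latency of further layers against the chance of a better prediction. With *recall*, every earlier prediction remains available.

The main theorem of Yang, Zhang, Morgenstern and Xu [YZMX25a, Theorem 4.5] solves this problem for Markovian losses: continue while the best loss so far exceeds a threshold determined by the current exit and its loss. Their proof establishes monotonicity and Lipschitz bounds, deduces that an indifference equation has an extreme root, and treats that root by a limiting argument. A recent, more general treatment [VCRF26] also starts from monotonicity and Lipschitz bounds, and then builds a recursion of capped random values.

In this work, we remove these steps. The current best loss $x$ enters the objective nonlinearly only because the policy finally compares $x$ with the best new loss. We make that final choice part of the *plan*. Every plan then saves $px-q$ over stopping, where $p,q\ge0$ do not depend on $x$. Some plan saves a positive amount exactly when $x>\min q/p$, so this minimum is the threshold.

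Ratios of this kind go back to Gittins [Git79]. Our contribution is to apply one directly to recall, where it replaces the analysis of the value function. Appendix A discusses the related work.

### 1.1 Contributions

- **A Short Proof of Optimality.** We prove the threshold theorem (§3) from one identity and Bellman's equation. The proof needs no regularity lemma, root-existence argument, limit or capped value.
- **A Precise Efficiency Guarantee.** The original statement names no machine model. We prove its time bound for rational inputs under unit-cost integer arithmetic. We do not prove that bound on the word RAM, and we show that doing so would improve the known algorithms for triangle detection.

## 2 Problem Formulation

### 2.1 From Exits to Boxes

As in [YZMX25a], each exit is a box that hides a loss. The cost of opening it is its latency, already multiplied by the trade-off weight.

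**Problem 2.1** (Exit with Recall). *Boxes $1,\dots,n$ have costs $c_i\ge0$ and losses $R_i$ in a finite set $V=\{v_1,\dots,v_k\}\subset[0,\infty)$. The losses form a Markov chain with known transitions $P_i(r,s)=\Pr[R_i=s\mid R_{i-1}=r]$, where $R_0=\emptyset$ is a dummy value. A policy opens the boxes in order. If it stops after box $\tau$, it pays $\min_{1\le j\le\tau}R_j+\sum_{j=1}^{\tau}c_j$. The goal is to minimize the expected payment.*

**Notations.** In *state* $(x,r,i)$, the best loss so far is $x$, the last loss is $r$, and the next box is $i$. Probabilities and expectations at this state refer to the chain started from $R_{i-1}=r$. For a stopping time $\tau\in\{i-1,\dots,n\}$, let

$$M_\tau=\min_{i\le j\le\tau}R_j,\qquad C_\tau=\sum_{j=i}^{\tau}c_j .$$

Stopping at once gives $M_\tau=\infty$ and $C_\tau=0$. There are finitely many deterministic stopping times. Randomized ones are mixtures of these and do no better, so we omit them.

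**Running Time.** In statements about time, the input is rational. Unless we say otherwise, the machine is the uniform-cost RAM: a memory access, or an integer comparison, addition, subtraction, multiplication or division with remainder, takes one step.

### 2.2 The Online Benchmark

Without recall, no policy approximates the offline optimum [YZMX25a, Theorem 3.3]. The example given there needs no simplification. After rescaling, $R_1=\varepsilon$, while $R_2$ is $1$ with probability $\varepsilon$ and $0$ otherwise. Every no-recall policy pays $\varepsilon$ in expectation, whereas $\mathbb E\min\{R_1,R_2\}=\varepsilon^2$. The main theorem concerns the following benchmark.

**Definition 2.2** (Online Optimum). *The optimal future loss at a state is*

$$\Phi(x,r,i)=\min_\tau\ \mathbb E\big[\min\{x,M_\tau\}+C_\tau\big].$$

*A policy is online optimal if its expected payment is $\Phi(\infty,\emptyset,1)$.*

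A stopping time either stops at once, or opens box $i$ and follows a freely chosen stopping time for each value of $R_i$. This gives Bellman's equation: $\Phi(x,r,n+1)=x$, and for $i\le n$,

$$\Phi(x,r,i)=\min\Big\{x,\ \ c_i+\sum_{s\in V}P_i(r,s)\,\Phi(\min\{x,s\},s,i+1)\Big\}.\tag{1}$$

## 3 On Optimal Exit Policies with Recall

### 3.1 The Threshold Policy

We use the threshold and the algorithm of [YZMX25a].

**Definition 3.1** (Adaptive Threshold). *For $i\le n$, the threshold $\sigma(r,i)$ is the largest real $x$ such that*

$$\mathbb E\big[(x-M_{\tau^*})_+-C_{\tau^*}\big]=0,\tag{2}$$

*where $\tau^*$ is an optimal stopping time at $(x,r,i)$. For $i=n+1$ every real $x$ solves (2), and we set $\sigma(r,n+1)=\infty$.*

**Algorithm 1: Thresholding with Recall**

1. Set $X\leftarrow\infty$, $r\leftarrow\emptyset$, $i\leftarrow1$.
2. While $X>\sigma(r,i)$: open box $i$, then set $r\leftarrow R_i$, $X\leftarrow\min\{X,r\}$, $i\leftarrow i+1$.
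3. Return an opened box with loss $X$.

### 3.2 Adaptive Thresholds via Ratios

We now allow a policy to choose between the old loss and the best new one, even if it chooses badly. This leaves the optimum unchanged and makes the expected loss of each policy affine in $x$.

**Definition 3.2** (Plan). *Fix $r$ and $i\le n$. A plan $\pi=(\tau,A)$ consists of a stopping time $\tau$ and an event $A\subseteq\{\tau\ge i\}$ determined by $R_i,\dots,R_\tau$. On $A$ the plan switches to the new loss $M_\tau$, and otherwise it keeps the old loss. Its switching probability and expected outlay are*

$$p_\pi=\Pr[A],\qquad q_\pi=\mathbb E\big[C_\tau+M_\tau\mathbf 1_A\big]\ge0,$$

*where $M_\tau\mathbf 1_A$ is zero off $A$.*

The threshold turns out to be the least outlay per unit of switching probability. The following is [YZMX25a, Theorem 4.5] with this formula added. Its full proof is in §B.1 and §B.2.

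**Theorem 3.3** (Optimality and Efficiency of Thresholding).

**(a)** *For every $r$ and $i\le n$, equation (2) has a largest solution. It is independent of the current minimum $X$ and equals*

$$\sigma(r,i)=\min_{\pi:\ p_\pi>0}\ \frac{q_\pi}{p_\pi}.\tag{3}$$

**(b)** *Algorithm 1 is online optimal. It remains so whichever action is taken when $X=\sigma(r,i)$.*

**(c)** *The decisions at all states with $X,r\in V$ can be computed in $O(n|V|^2)$ time and stored in a table of size $O(n|V|^2)$. Inference then takes $O(1)$ time per decision and $O(n)$ time per sample.*

**Remark** (Arbitrary Correlation). Parts (a) and (b) hold for every joint distribution on $V^n$. Let $r$ denote the whole history $(R_1,\dots,R_{i-1})$, so that observing $s$ leads to the history $(r,s)$ in (1) and in Algorithm 1. The proof is unchanged.

### 3.3 On the Cost of Preprocessing

The table has $O(nk^2)$ entries, but each application of (1) sums $k$ terms. Direct evaluation, which also works for real inputs, therefore takes $O(nk^3)$ arithmetic operations. The count in [YZMX25a, Lemma C.4] does not account for this factor of $k$.

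We remove the factor by the known device of packing a vector into one long integer. This is valid under uniform cost, but it is not a practical speedup. The next result, proved in §B.3, shows what avoiding long integers would entail. It plays no part in the proof of Theorem 3.3.

**Proposition 3.4** (Triangle Barrier). *Suppose the table of Algorithm 1 can be computed in $O(n|V|^2)$ time on a RAM with logarithmic-size words, even just for $n=4$ and rational inputs of $O(\log|V|)$ bits each. Then the same machine can decide in $O(m^2)$ time whether an $m$-vertex graph has a triangle.*

## 4 Conclusions

Once the final selection is part of the plan, the gain from continuing is a maximum of finitely many affine functions. The optimal threshold is the point beyond which one of them is positive, and this accounts for the whole structure of the optimal policy. Whether its table can be built in $O(n|V|^2)$ word operations remains open, and is at least as hard as quadratic-time triangle detection.

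# Appendix

## A Related Work

**Pandora's Box on a Line.** Reservation values are due to Weitzman [Wei79]. For independent boxes in a fixed order, Boodaghians et al. [BFLL20, §3.1] introduce the reward version of (2), with a separate claim for well-posedness and indifference. Yang et al. treat Markovian boxes in [YZMX25a, YZMX25b, YZMX25c]. Our §B.1 replaces Lemmas C.1 and C.2 and Theorem C.3 of [YZMX25a].

The closest recent work is that of Vu et al. [VCRF26]. Assuming positive costs, they obtain the threshold as a zero of a monotone Lipschitz function (their Proposition 1). They then prove an index theorem using the capped values of [KWW16]. Their theorem also covers several lines and continuous distributions, which we do not consider. Even for a single line, their threshold rests on regularity and root bounds that (3) makes unnecessary.

**Gittins Indices.** The ideas behind (3) are classical. Gittins [Git79] defines an index as an optimal ratio over stopping times, and Whittle [Whi80] calibrates it against a retirement option. Dumitriu et al. [DTW03] develop an undiscounted version. Scully and Terenin [ST25, Eq. (3.4)] write the value of a Markov chain with an outside option as a supremum of affine functions. Identity (4) below is the analogue with recall. Recall adds a choice between keeping a value and advancing, which obstructs a direct reduction to such chains [VCRF26, Appendix B]. We absorb that choice into the plan and invoke no index theorem.

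**Computation.** Quadratic-time integer matrix multiplication under uniform cost is known [LZ07, Observation 16], and we include the short argument. In [YZMX25c], the preprocessing bound appears as $O(n|V|^2T)$, where $T$ is the number of training samples. To our knowledge, the fastest triangle detection for dense graphs uses matrix multiplication [IR78], for which the best announced exponent is $9/4$ [Ope26].

## B More Details on Exit Policies with Recall

### B.1 The Adaptive Threshold

*Proof of Theorem 3.3(a) and (b).* Fix $r$, $i\le n$ and a real $x$. A plan $\pi$ has expected loss $(1-p_\pi)x+q_\pi$. For a given $\tau$, the best event is $A=\{M_\tau<x\}$, which yields the loss $\min\{x,M_\tau\}+C_\tau$. Hence

$$x-\Phi(x,r,i)=\max_\pi\ (p_\pi x-q_\pi).\tag{4}$$

Since $(x-M)_+=x-\min\{x,M\}$, this quantity is also the left side of (2), for every optimal $\tau^*$.

Let $\sigma$ be the minimum in (3), attained by a plan $\pi_0$. It exists because there are finitely many plans, and "open box $i$ and switch to it" has $p_\pi=1$.

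- **If $x\le\sigma$,** then $p_\pi x-q_\pi\le0$ for every plan: by (3) when $p_\pi>0$, and by $q_\pi\ge0$ when $p_\pi=0$. Stopping at once attains $0$. So stopping is optimal, and $x$ solves (2).
- **If $x\ge\sigma$,** then $\pi_0$ saves $p_{\pi_0}(x-\sigma)\ge0$ over stopping. It opens box $i$, because $p_{\pi_0}>0$. So opening is optimal. When $x>\sigma$ the saving is positive, and $x$ does not solve (2).

Thus $\sigma$ is the largest solution of (2). Formula (3) does not involve $X$, which proves (a).

The two cases show that Algorithm 1, with any tie-breaking, takes an action attaining the minimum in (1). It also makes the two forced moves: it opens box $1$, since $\sigma(\emptyset,1)<\infty$, and it stops after box $n$. By backward induction on $i$, its expected future loss at each state is $\Phi$. This proves (b). $\square$

### B.2 The Decision Table

*Proof of Theorem 3.3(c).* By §B.1, $x\le\sigma(r,i)$ if and only if $\Phi(x,r,i)=x$. Store this bit for each state, indexing losses by their rank in $V$. The table has $O(nk^2)$ bits, and each of the $O(n)$ decisions on a sample is one lookup.

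To fill the table, evaluate (1) for $i=n,\dots,1$. First scale the losses and costs by a common factor to make them integers, which changes no decision. Let $D$ be the product of the denominators of all transition probabilities. These steps take $O(nk^2)$ operations. By (1), the matrices

$$Q(r,s)=D\,P_i(r,s),\qquad W(s,x)=D^{\,n-i}\,\Phi(\min\{x,s\},s,i+1)$$

have nonnegative integer entries. Stage $i$ consists of computing $QW$, plus $O(k^2)$ further operations.

Each row of $Q$ sums to $D$, so every entry of $QW$ is less than $B=1+D\max W$. Pack row $s$ of $W$ into the integer $w_s=\sum_{a=1}^kW(s,v_a)B^{a-1}$. Then

$$\sum_{s\in V}Q(r,s)\,w_s=\sum_{a=1}^k(QW)(r,v_a)\,B^{a-1},$$

so row $r$ of $QW$ consists of the base-$B$ digits of the left side. Packing, summing and extracting digits each take $O(k)$ operations per row. A stage thus takes $O(k^2)$ operations, and the total is $O(nk^2)$. All integers used have length polynomial in the input length. $\square$

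**Remark** (Ties). The theorem in [YZMX25a] is worded with stopping at $X<\sigma$, while its algorithm stops at $X\le\sigma$. Part (b) covers both rules, and the strict rule can be tabulated equally fast. After scaling, $p_\pi$ and $q_\pi$ are multiples of $D^{-n}$, and $p_\pi\le1$. For $x\in V$, formula (3) then gives $x<\sigma$ if and only if $x+D^{-n}\le\sigma$. It suffices to add the missing points $x+D^{-n}$ to $V$ as outcomes of probability zero, which at most doubles $k$.

### B.3 The Triangle Barrier

*Proof of Proposition 3.4.* Let $G$ be a simple graph with at least one edge. Delete its isolated vertices and label the rest $2,\dots,m$. Put $V=\{1,\dots,3m+1\}$ and $h_u=2m+1+u$ for $1\le u\le m$. Take four boxes with $c_2=1/m$ and $c_1=c_3=c_4=0$, and the following transitions.

1. $R_1=2u$ for a uniformly random vertex $u$.
2. From $R_1=2u$, with probability $1/(u(u-1))$ let $R_2=h_s$ for a uniformly random neighbor $s$ of $u$. Otherwise let $R_2=h_1$.
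3. From $R_2=h_s$ with $s\ge2$, let $R_3=h_t$ for a uniformly random neighbor $t$ of $s$.
4. From $R_3=h_t$ with $t\ge2$, draw $w$ uniformly from $\{1,\dots,m\}$. If $tw$ is an edge, let $R_4=2w\pm1$ with a fair sign. Otherwise let $R_4=2w$.

All remaining rows lead to $h_1$. The instance is built in $O(m^2)$ time, and its numbers have $O(\log m)$ bits.

Consider the state $(2u,2u,2)$. Once box $2$ is open, the remaining boxes are free, so it is optimal to open them all. Every $h_s$ exceeds $2u$, so only $R_4$ can improve the minimum. Opening box $2$ therefore saves $\mathbb E(2u-R_4)_+-1/m$ over stopping.

Given $t\ge2$ and $w$, the mean of $(2u-R_4)_+$ is $2(u-w)$ if $w<u$, and $0$ if $w>u$. If $w=u$, it is $1/2$ when $tu$ is an edge and $0$ otherwise. Let $\rho_u$ be the probability that a two-step random walk from $u$ ends at a neighbor of $u$. Since $\sum_{w=1}^{u-1}2(u-w)=u(u-1)$, the saving equals

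$$\frac1{u(u-1)}\cdot\frac{u(u-1)+\rho_u/2}{m}-\frac1m=\frac{\rho_u}{2m\,u(u-1)}.$$

This is positive exactly when $u$ lies in a triangle. Hence $G$ has a triangle if and only if the table says "continue" at one of the states $(2u,2u,2)$. $\square$
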